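# A Short Proof of Exact Learning for Partially Observable STRIPS Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Amir and Chang: the STRIPS action models and states that agree with a partially observed execution can be tracked exactly, in polynomial time, by a formula that stays compact. The original proof eliminates the previous state by resolution. Ours fixes the action model, after which the algorithm is seen to update one subset of a two-element set per fluent. The same observation proves the companion results on action failures, with a better size bound. We also show that the published $k$-CNF bound needs a condition on the start of the execution, and we determine the optimal width without that condition.

## 1. Introduction

An agent in an unfamiliar, partially observable domain is uncertain about two things: the state of the world, and its *action model* (what its actions require and what they change). The two are entangled. A lamp that was off, and is later seen to be on, may have been lit by any action in between.

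Amir and Chang (2008), cited below as AC, address this problem by *Simultaneous Learning and Filtering* (SLAF). They maintain a propositional formula for all pairs of a state and an action model that fit the data. Their main result (Theorems 5.4 and 5.5, Corollary 5.6) concerns the algorithm AS-STRIPS-SLAF for successful actions. The algorithm is exact and takes linear time per step. If every fluent is observed every $k$ steps, the size of its formula is bounded independently of the length of the execution. A companion result (Theorems 5.7 and 5.8, Corollary 5.9) allows actions to fail.

This paper proves these results from the definition of SLAF, for the same algorithms. The idea is to check the formula one action model at a time. With the model fixed, each fluent has a set of possible values, and the algorithm stores three bits about that set: whether it is nonempty, whether it contains *true*, and whether it contains *false*. Each update rule says directly how one of these bits changes. We need no axiomatization of transitions, no consequence finding, and no theorems on logical filtering.

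One published assertion is false as printed. An arbitrary $k$-CNF input need not stay in $k$-CNF under any exact algorithm, because its clauses can grow before the first observation (Example 3.6). We prove the $k$-CNF bound under a start condition, and the optimal width bound under the printed hypotheses. The width bound for failures needs the same correction. Exactness and the bounds on time and size need no start condition.

Section 2 defines the problem, Section 3 treats successful actions, Section 4 treats failures, and Section 5 compares the proof with earlier work. Appendix A contains all proofs.

## 2. Simultaneous Learning and Filtering for STRIPS Actions

Let $\mathcal P$ be a set of $n$ fluents and $\mathcal A$ a finite set of actions. A *state* gives each fluent $f$ a *value*, which is one of the literals $f,\neg f$. An *action model* $M$ is a truth assignment to the following *action propositions*, for $a\in\mathcal A$, $f\in\mathcal P$ and $l\in\{f,\neg f\}$:

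- $a^l$: action $a$ causes $l$;
- $a^{f\circ}$: action $a$ keeps the value of $f$;
- $a^{[l]}$: action $a$ requires $l$.

Exactly one of $a^f,a^{\neg f},a^{f\circ}$ holds, and at most one of $a^{[f]},a^{[\neg f]}$ holds. As in AC, equivalence and entailment are taken relative to these constraints.

An action is executable in the states that have all its required values. An *observation* is a consistent conjunction of fluent literals. We identify a formula with the set of pairs $\langle s,M\rangle$ that satisfy it.

**Definition 2.1 (SLAF Semantics)** *For a successful action $a$ and an observation $o$,*

$$SLAF[a,o](\varphi)=\{\langle s',M\rangle \mid s'\models o,\text{ and under } M,\ a \text{ takes } s \text{ to } s' \text{ for some } \langle s,M\rangle\in\varphi\}.$$

A *trace* consists of steps $\langle a_t,o_t\rangle$, $1\le t\le T$, processed in order. It may begin with an observation $o_0$ of the initial state. It is *$k$-frequent* if each fluent is observed in at least one of any $k$ consecutive steps. The *width* of a CNF is the length of its longest clause. The constants $\top$ and $\bot$ have width $0$.

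A *product* is a set of states of the form $\prod_f V_f$, with $V_f\subseteq\{f,\neg f\}$ possibly empty. Under a fixed model, preconditions, effects and observations constrain each fluent separately. Hence images and preimages of products are products, and can be computed one fluent at a time.

## 3. Always-Successful Actions

The algorithm keeps its formula in the following form.

**Definition 3.1** *A formula is* fluent-factored *if it has the form $\bigwedge_{f\in\mathcal P}\varphi_f$, with*

$$\varphi_f=(\neg f\vee E_f)\wedge(f\vee E_{\neg f})\wedge A_f ,$$

*where $E_f,E_{\neg f},A_f$ mention only action propositions for $f$, and $A_f\models E_f\vee E_{\neg f}$.*

We call $E_f$ and $E_{\neg f}$ the *explanations*. AC use the last condition as part of the definition when they state, in their Appendix B.7, that eliminating $f$ from $\varphi_f$ leaves $A_f$. It loses no generality, since conjoining $E_f\vee E_{\neg f}$ to $A_f$ does not change the meaning of $\varphi_f$.

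> **Algorithm** AS-STRIPS-SLAF$[a,o](\varphi)$
>
> For each fluent $f$, with $l$ ranging over $\{f,\neg f\}$:
>
> 1. Replace $A_f$ and $E_l$ by
>
> $$A'_f=A_f\wedge\bigwedge_l\big(\neg a^{[l]}\vee E_l\big),\qquad E'_l=a^l\vee\big(a^{f\circ}\wedge\neg a^{[\neg l]}\wedge E_l\big).$$
>
> 2. If $o$ contains $l$, set $A_f\leftarrow A_f\wedge E_l$, and then $E_l\leftarrow\top$, $E_{\neg l}\leftarrow\bot$.

Figure 1: AC's algorithm, without its optional simplification step. An observation with no action uses Step 2 alone.

**Example 3.2** *Start from $\top$ and observe $\neg f$. After action $a$, the explanation $E_f$ is equivalent to $a^f$. After a further action $b$, it is equivalent to $b^f\vee(b^{f\circ}\wedge\neg b^{[\neg f]}\wedge a^f)$. If $f$ is now observed, this condition moves into $A_f$ and stays there.* □

**Theorem 3.3 (Exactness; AC Theorems 5.4 and 5.5(3))** *For every fluent-factored $\varphi$, successful action $a$ and observation $o$, the output of AS-STRIPS-SLAF is fluent-factored and equivalent to $SLAF[a,o](\varphi)$.*

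PROOF See Appendix A.1. □

We turn to complexity. A fluent-factored formula is *in $k$-CNF* if each $A_f$ has width at most $k$ and each explanation has width at most $k-1$. Distributing $\neg l$ over $E_l$ then gives clauses of length at most $k$.

Let $w$ be the largest width of an input explanation. Let $t_f$ be the time at which $f$ is first observed, or $k$ if the trace ends before that. In a $k$-frequent trace, $t_f\le k$.

**Theorem 3.4 (Complexity; AC Theorem 5.5(1,2))**

1. *A step takes time linear in the size of the formula, and time $O(n)$ if subformulas are shared.*
2. *Let the input be in $k$-CNF and the trace be $k$-frequent. The formula can be kept in CNF so that the clauses created for $f$ after its first observation have length at most $k$, and the earlier ones have length at most $\max(w,1)+t_f$. Thus the width never exceeds $\max(2,2k-1)$, and the formula stays in $k$-CNF indefinitely if*

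$$\max(w,1)+t_f\le k\quad\text{for all } f. \tag{1}$$

PROOF See Appendix A.2. □

Condition (1) holds for every $k$-CNF input when the initial state is observed. It also holds when learning starts from $\top$ and time $0$ counts as one of the $k$ steps.

**Corollary 3.5 (AC Corollary 5.6)** *Any $T$ steps can be processed in time $O(Tn)$. For fixed $k$, a $k$-CNF input and a $k$-frequent trace, the CNF always has size $O(n|\mathcal A|^k)$, and updating it takes time $O(n)$ per step after the first $k$ steps. Condition (1) is not needed.*

PROOF See Appendix A.2. □

The next example shows that (1) cannot be dropped from the $k$-CNF bound, and that the width $2k-1$ is optimal.

**Example 3.6** *Let $k\ge2$. Take one fluent $f$ and distinct actions $b_1,\dots,b_{k-1},a_1,\dots,a_k$. Start from the fluent-factored $k$-CNF formula $\neg f\vee b_1^f\vee\dots\vee b_{k-1}^f$. Execute $a_1,\dots,a_k$, and observe $f$ at the last step only.*

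*Let $M_0$ be the model in which every action keeps $f$ and requires nothing. The pair $\langle f,M_0\rangle$ is impossible. It becomes possible if any one of the $2k-1$ actions is changed to cause $f$. Any CNF equivalent to the result has a clause that is false at $\langle f,M_0\rangle$, and that clause must therefore mention all $2k-1$ actions.* □

## 4. Actions That May Fail

Now each action $a$ has a known precondition $P_a$, a consistent conjunction of at most $m$ literals, with $m\ge1$ fixed. A model specifies effects only. The agent sees whether each action succeeds. A failure leaves the state unchanged, so its exact result is $\varphi\wedge\neg P_a\wedge o$.

> **Algorithm** PRE-STRIPS-SLAF$[a,o](\varphi)$
>
> The input is a nonempty conjunction $\varphi=\bigwedge_i\psi_i$, where each $\psi_i$ is a disjunction of fluent-factored formulas.
>
> 1. If $a$ failed, add the clause $\neg P_a$ as a new conjunct, writing each of its literals in fluent-factored form. Then apply the observation $o$ to every disjunct of every conjunct.
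> 2. If $a$ succeeded, apply to every disjunct first the observation $P_a$, and then AS-STRIPS-SLAF$[a,o]$ with all $a^{[l]}$ set to $\bot$.

Figure 2: AC's algorithm for failures, without its optional simplification steps.

**Theorem 4.1 (Correctness; AC Theorem 5.7)** *The exact result of a step entails the output of PRE-STRIPS-SLAF. The two are equivalent if $a$ failed, or if for each model $M$ one of the following holds:*

1. *Under $M$, action $a$ is one-to-one on the states where it is executable.*
2. *Each prime implicate (minimal entailed clause) of $\varphi$ is entailed by a single $\psi_i$.*
3. *Under $M$, at most one state satisfies $\bigvee_i\psi_i$.*

PROOF See Appendix A.3. □

These are the three conditions of AC's Corollary 4.3, written for any number of conjuncts. The complexity bounds follow from the fact that each failure contributes just one clause.

**Theorem 4.2 (Complexity; AC Theorem 5.8 and Corollary 5.9)**

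1. *A step of PRE-STRIPS-SLAF takes time linear in the size of the formula.*
2. *Let the trace be $k$-frequent. If each input conjunct has at most $m$ disjuncts, each in $k$-CNF and satisfying (1), then the output can be kept in $mk$-CNF.*
3. *From a fluent-factored input, a formula equivalent to the output after $T$ steps can be built in time $O(Tn)$, with shared subformulas. If also the input is in $k$-CNF and the trace is $k$-frequent, with $k$ fixed, then the output has a CNF of size $O(n|\mathcal A|^k)$.*

PROOF See Appendix A.4. □

The last bound improves on AC's $O(n|\mathcal A|^{mk})$. Example 3.6, with $m=1$, shows that Part 2 also needs a start condition.

## 5. Comparison with Related Work

The closest work is AC, to whom both algorithms and the fluent-factored form are due. Their exactness proof has three stages:

1. They identify existential quantification with consequence finding, using completeness of resolution (Lemma 3.1, Corollary 3.2).
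2. They express SLAF as consequence finding over axioms for two consecutive states (Theorem 5.3).
3. They split the consequences into six families, rewrite the effect axioms, evaluate each family, and reassemble the result (Appendix B.7).

Appendix A.1 replaces all three stages. For failures, AC also use their Theorem 4.1 and Corollary 4.3, the latter resting on filtering theorems of Amir and Russell (2003). Appendix A.3 replaces these. Our width argument keeps AC's idea that a clause gains one literal per step until an observation, and supplies the accounting at the start. We neither use nor reprove AC's results for other action languages.

Amir (2005) gave the algorithm without preconditions. Shahaf, Chang, and Amir (2006) gave the algorithm for failures. That paper and those of Shahaf and Amir (2006, 2007) develop circuit representations, from which we take the sharing of subformulas. Circuits handle more general deterministic actions, but they grow with the trace.

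The ingredients of our argument are familiar. For a known model, closure of conjunctions of literals under unconditional actions is a textbook fact (Russell & Norvig, 2010; compare the 0-approximation of Son & Baral, 2001). AC note in their Section 2 that SLAF amounts to one belief state per model, but do not use this in Appendix B.7. Our contribution is to notice that these two facts suffice to verify the algorithm. The prime-implicate step in Appendix A.3 is the standard argument for forgetting variables (see Darwiche & Marquis, 2002). Formula (3) below is a form of explanation closure (see Reiter, 2001).

Later work proves guarantees of other kinds. These include safe models under partial observability (Le, Juba, & Stern, 2024), version spaces under full observability (Aineto & Scala, 2024), and recovery of lifted domains (Gösgens, Jansen, & Geffner, 2026). We know of no later proof of AC's theorem.

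## 6. Conclusions

Under a fixed action model, AS-STRIPS-SLAF tracks the possible values of each fluent, and its exactness can be read off its update rules. Its formula stays compact because an observation resets the explanations. Applied to predecessor states, the same product structure gives the results on failures. The argument relies on unconditional effects and conjunctive observations, since otherwise fluents can interact even when the model is known.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.3: Exactness

PROOF Fix a model $M$, so that $A_f,E_f,E_{\neg f}$ are truth values. Say that they *describe* a set $V\subseteq\{f,\neg f\}$ if

> $A_f$ holds iff $V\ne\emptyset$, and in that case $E_l$ holds iff $l\in V$.

This says exactly that $A_f\Rightarrow E_f\vee E_{\neg f}$ holds and that $V$ is the set of values satisfying $\varphi_f$. The states paired with $M$ form the product of these sets. So it suffices to show, for one fluent, that each step takes a description of $V$ to a description of the new set of possible values.

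*Action.* If $V$ is empty, it stays empty and $A'_f$ is false. Otherwise, let $W$ be the set of values in $V$ that the precondition allows. Thus $l\in W$ iff $\neg a^{[\neg l]}\wedge E_l$. The new set is the image of $W$ under the effect of $a$.

- Since $a$ requires at most one value, the image is nonempty iff the required value, if there is one, lies in $V$. This is $A'_f$.
- In that case, the image contains $l$ iff $a$ causes $l$, or $a$ keeps $f$ and $l\in W$. This is $E'_l$.

*Observation of $l$.* The new set $V\cap\{l\}$ is nonempty iff $A_f\wedge E_l$, and in that case it equals $\{l\}$. This is Step 2. □

### A.2 Proof of Theorem 3.4 and Corollary 3.5: Complexity

PROOF For each fluent, a step adds a bounded number of symbols and uses each old component a bounded number of times. This gives Part 1 and the bound $O(Tn)$.

Since $a^l\vee a^{f\circ}\equiv\neg a^{\neg l}$, the update of an explanation with clauses $C$ can be written as

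$$E'_l\equiv\neg a^{\neg l}\wedge\big(a^l\vee\neg a^{[\neg l]}\big)\wedge\bigwedge_{C\in E_l}\big(a^l\vee C\big). \tag{2}$$

So an action takes width at most $d$ to width at most $d+1$, for $d\ge1$.

The first action after an observation of $f$ gives width at most $1$. Indeed, either $E_l=\bot$ and (2) contains the unit clause $a^l$, or $E_{\neg l}=\bot$ and $A'_f$ contains the unit clause $\neg a^{[\neg l]}$. Either unit subsumes the middle clause of (2), which we drop without changing the set described.

Hence, $d$ actions after the latest observation of $f$, its explanations have width at most $d$. At a time $t$ up to its first observation, they have width at most $\max(w,1)+t$.

Every clause created for $f$ comes from a clause $C$ of an explanation in one of two ways:

- It is $\neg l\vee C$ or $\neg a^{[l]}\vee C$, with $C$ present between steps. Then $d\le k-1$, or $t\le t_f-1$ if $f$ is still unobserved.
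- It is $C$ itself, moved into $A_f$ by an observation. Then $d\le k$, or $t=t_f$ at the first observation.

This proves Part 2.

For the corollary, discard repeated literals, and discard repeated clauses by table lookup. The formula $\varphi_f$ has $5|\mathcal A|+1$ variables, so it has $O(|\mathcal A|^k)$ clauses of length at most $k$. Longer clauses have length at most $2k$ and arise only in the first $k$ steps. Each of these steps increases the number of clauses by at most a constant factor, so there are $O(|\mathcal A|^k)$ longer clauses too.

Finally, once $f$ has been observed, (2) shows that its explanations have at most $2k+1$ clauses each. A step then takes constant time for $f$. □

### A.3 Proof of Theorem 4.1: Correctness with Failures

PROOF Images commute with unions, so by Theorem 3.3 the algorithm replaces each conjunct by its exact update. Failures and observations only conjoin a formula, and are therefore exact. It remains to consider a successful action $a$.

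Fix $M$ and a state $s'$. Let $Q$ be the set of states that $a$ takes to $s'$. The exact result contains $s'$ iff $Q$ meets $\bigcap_i\psi_i$. The output contains $s'$ iff $Q$ meets every $\psi_i$. The first condition implies the second.

Conversely, suppose that $Q$ meets every $\psi_i$. Under Condition 1, $Q$ is a single state. Under Condition 3, all the $\psi_i$ are the same single state. In both cases $Q$ meets the intersection.

Under Condition 2, write the nonempty product $Q$ and the model $M$ as conjunctions of literals. If $Q$ missed the intersection, then $\varphi$ would entail the clause $\neg(M\wedge Q)$. Some subclause of it is a prime implicate, and so is entailed by some $\psi_i$. That $\psi_i$ would miss $Q$, a contradiction. □

### A.4 Proof of Theorem 4.2: Complexity with Failures

PROOF Part 1 follows from Theorem 3.4(1). For the other parts, we first show that the conjunct $\psi$ created by a failure of $a$ at step $t$ can be replaced, at any later time, by one clause.

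Fix $M$ and a current state $s'$. Let $Q$ be the set of states at time $t$ from which the later successful actions lead to $s'$, in agreement with $o_t,o_{t+1},\dots$. This set is a product. Conjuncts are updated exactly, so $\psi$ holds iff $Q$ meets some literal $l$ of the clause $\neg P_a$. Likewise, each updated input conjunct implies $Q\neq\emptyset$, so we may assume this.

Let $f$ be the fluent of $l$. Go forward from time $t$ to the first point at which the value of $f$ is prescribed: by an observation, by the precondition of a successful action, or, failing these, by $s'$. Let $b_1,\dots,b_r$ be the successful actions completed before that point. Let $v$ say that the prescribed value is $l$, so that $v$ is $\top$, $\bot$, or the literal $l$ itself. Then

$$Q\text{ meets } l\iff b_1^{\neg l}\vee\dots\vee b_r^{\neg l}\vee v. \tag{3}$$

If every $b_i$ keeps $f$, both sides say $v$. Otherwise the starting value of $f$ is irrelevant, so the left side holds. The right side holds too, because the last $b_i$ that sets $f$ causes either $\neg l$ or the prescribed value $l$.

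Thus $\psi$ can be replaced by the disjunction of the at most $m$ right sides of (3).

*Width.* In a $k$-frequent trace, $f$ is observed in one of the steps $t,\dots,t+k-1$, unless the trace ends first. So $r\le k-1$, and the clause has length at most $mk$. The disjuncts of an input conjunct stay in $k$-CNF by Appendix A.2, whose bounds are unharmed by extra observations and by steps with no action. Distributing at most $m$ such disjuncts gives width at most $mk$.

*Size.* In a $k$-frequent trace, the clause for a failure is determined by at most $k$ consecutive actions, their success or failure, and the values observed for at most $m$ fluents in those steps. So there are $O(|\mathcal A|^k)$ distinct such clauses. The updated fluent-factored input has size $O(n|\mathcal A|^k)$ by Appendix A.2.

*Time.* Let all occurrences of (3) that still end in the literal $l$ share one leaf for $l$. A successful action $b$ turns that leaf into the disjunction of $b^{\neg l}$ and a new leaf for $l$. An observation or precondition that mentions $f$ turns the current leaf into a constant, and a new leaf is started. A failure adds one disjunction of at most $m$ leaves. Together with the update of the fluent-factored input, this takes time $O(n)$ per step. □
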